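# The Chessboard in Similarity Caching: SIM-LRU with Random Tie-Breaking Picks the Worst Cover of a Toric Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** A similarity cache answers a request with a nearby stored item, so the space it spends on a region of the catalogue depends on how the stored items are arranged. We ask which arrangement SIM-LRU selects in the long run. We consider a toric grid of fixed even side $L\ge10$, with similarity threshold 1 and uniformly random tie-breaking. The grid shares the cache with $M$ unrelated items, requests are independent and uniform, and the capacity is $M+s$ for a fixed $0\le s\le L^2/5-4$. We prove that, as $M\to\infty$, the cached grid items form a chessboard with stationary probability $1-M^{-2+o(1)}$. This is the most wasteful arrangement SIM-LRU can hold. It stores half of the grid, whereas a fifth suffices when 5 divides $L$. In the same regime, periodically emptying the cache lowers the miss rate. The analysis uses no TTL or independence approximation.

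## I. Introduction

A similarity cache may reply to a request with an item close to the requested one. Such caches were introduced for image retrieval [1] and contextual advertising [2], and are now placed in front of language models [3]. The basic policy, SIM-LRU [2], inserts an item only if no cached item lies within a given threshold. The cached items therefore form a packing [3], [4]. Packings that cover the same region can have very different sizes, and every extra slot is taken from the rest of the catalogue.

Ben Mazziane, Alouf, Neglia and Menasché [4] estimate the hit rate of SIM-LRU by extending the TTL approximation [5], [6], treating different items as independent. They later gave sufficient conditions for their algorithm to converge [7]. On a grid with threshold 1, the algorithm predicts a chessboard in the most popular area [4, Fig. 3]. The simulated cache is less regular and uses fewer slots, which they give as one reason for their estimation error. The chessboard thus looks like an artifact of the approximation. One might even expect the true cache to become sparser with time, since LRU retains the items that serve many requests.

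In this paper, we ask what the true cache does, and we show that the chessboard can be its exact limiting state. We take a fixed toric grid with uniform popularity and random tie-breaking, and we add many unrelated items to make the characteristic time large. Among the exponentially many packings that cover the grid, SIM-LRU then concentrates on the two largest. The experiment in [4] has non-uniform popularity, a boundary and a fixed tie-breaking order, and we make no claim about that particular experiment.

The closest caching result is due to Neglia, Garetto and Leonardi [8, Thm. V.5]. Under two modelling approximations, they show that the purpose-built policy $q$LRU-$\Delta C$ selects locally *optimal* configurations. We identify the selected configurations globally, for unmodified SIM-LRU. Chessboards are also the ground states of the hard-core model, whose dynamics on tori are studied in [9], [10]. Our row-by-row erosion and tilted coordinates are in the spirit of those works. Hard-core dynamics, however, has an explicit reversible law. In SIM-LRU, cached items compete for refreshes, may expire together, and have irreversible transitions. We compare rare transitions by their exponents, as in [11], [12], using a corrected form of Rosenthal's potential [13].

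Sec. II gives the model and Sec. III proves the main theorem. Sec. IV derives miss rates and treats perturbed grids and rings. Sec. V lists what remains open.

**Table I: Notation**

| Variable | Description |
|---|---|
| $N=L^2$, $M$ | numbers of grid and background items |
| $C=M+s$ | cache capacity |
| $S$ | pattern: set of cached grid items |
| $m_S(x)$ | number of neighbours of $x$ in $S$ |
| $\mu_S(k)$ | 12 times the refresh rate of $k\in S$ |
| $c(S,S')$, $U(S)$ | cost of a transition, energy of a pattern |
| $V(S)$, $f(S,S')$ | exponents of stationary probabilities and flows |

## II. Background, Notation and Assumptions

### A. Similarity Caching

SIM-LRU keeps a list of at most $C$ items. If a cached item is within distance $d$ of a request, the closest one serves the request and is *refreshed*, that is, moved to the front. Otherwise the request is a miss. The requested item is then inserted at the front, and the last item is evicted if the list overflows. An item is *used* when it is inserted or refreshed.

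### B. Our Assumptions

The catalogue consists of the grid $\Lambda=(\mathbb Z/L\mathbb Z)^2$, with $L\ge10$ even, and $M$ *background* items. The threshold is $d=1$. A grid item $x$ has the usual set $\mathcal N(x)$ of four neighbours, and a background item has none. Each item is requested according to an independent Poisson process of rate 1.

To break ties, each grid request carries an independent, uniformly random order of the four neighbours. The fixed orders of [4] reproduce this rule if each grid point is replaced by 24 coincident items of rate $1/24$, one per order.

The capacity is $C=M+s$, where $s$ is an integer with $0\le s\le N/5-4$. We fix $L$ and $s$ and let $M\to\infty$. Covering the catalogue takes at least $M+N/5>C$ items, so the cache is full under every stationary distribution.

### C. Patterns and Refresh Rates

We call the cached grid items *keys*, and their set $S$ the *pattern*. No two keys are neighbours. A pattern is *maximal* if every other grid item has a neighbour in it. Items are coloured even or odd by the parity of their coordinate sum. The two colour classes are the *chessboards*. They have size $N/2$, and every other pattern is smaller.

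The *multiplicity* of $x$ is $m_S(x)=|\mathcal N(x)\cap S|$. An item of multiplicity 1 is a *private* neighbour of its key. A key $k$ is refreshed at rate $\mu_S(k)/12$, where

$$\mu_S(k)=12+\sum_{x\in\mathcal N(k)}\frac{12}{m_S(x)}\in\{24,\dots,60\}.$$

We rotate the grid by $45^\circ$. Even items become *tiles* $t(i,j)=[i,i+1]\times[j,j+1]$, odd items become points $(i,j)$, and the neighbours of a tile are its corners. There are $L/2$ rows of $L$ tiles, and every row meets every column. A tile is *present* if it is a key. We freely rotate or reflect this picture and exchange the colours.

If a corner of a present tile has multiplicity at most 2, a tile sharing a side at that corner is absent. A second corner then has multiplicity at most 3. For a private corner this happens on both sides. Hence, in every pattern,

$$\mu_S(k)\ge 35,\ 28,\ 25,\ 24\quad\text{if $k$ has a neighbour of multiplicity at most }1,\ 2,\ 3,\ 4,\text{ respectively}.\tag{1}$$

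## III. The Stationary Pattern of SIM-LRU

**Theorem 1.** *Under the assumptions of Sec. II-B, for any choice of stationary distributions,*

$$\Pr(S\text{ is not a chessboard})=M^{-2+o(1)}.$$

We first reduce the cache to flows between maximal patterns. We then find an energy that governs the cheap transitions and show how to lower it.

### A. Flows between Patterns

Let $\tau=\ln M$ and $\sigma=\sqrt\tau$. Slot $j$ is the time interval $((j-1)\sigma,j\sigma]$. A slot is *regular* if every grid item is requested in each half of it, and at least $Me^{-2\sigma}$ background items are not requested in it. Slots are regular independently, with probability tending to 1. Below, "eviction" means eviction of a key.

When a key is evicted, all other cached items have been used since its last use. At most $N$ background items can have gone unrequested in that period. A key used during a regular slot therefore survives the slot. Every key present at the midpoint of such a slot has been used in it, so its second half contains no eviction. A regular slot thus ends with a maximal pattern, all of whose keys were used in the slot.

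An *epoch* runs from the end of one regular slot to the end of the next. In the stationary process, let $\pi(S)$ be the probability that slot 0 is regular and ends with pattern $S$. Let $J(S,S')$ be the probability that, in addition, the following epoch ends with $S'$. Stationarity gives

$$\sum_{S'}J(S,S')=\pi(S)=\sum_{S'}J(S',S).\tag{2}$$

We work along any subsequence on which the limits

$$V(S)=-12\lim\frac{\ln\pi(S)}{\ln M},\qquad f(S,S')=-12\lim\frac{\ln J(S,S')}{\ln M}$$

exist in $[0,\infty]$. Then $\min V=0$ and $V(S),V(S')\le f(S,S')$.

A *transition* is an ordered pair of distinct maximal patterns. Its *cost* is

$$c(S,S')=\sum_{k\in S\setminus S'}\mu_S(k).$$

A maximal pattern is *flat* if no item has multiplicity 1.

**Lemma 1.** *Let $\kappa=72$ if $S$ is flat, and $\kappa=61$ otherwise. Every transition satisfies*

$$f(S,S')\ge V(S)+\max\bigl\{24|S\setminus S'|,\ \min(c(S,S'),\kappa)\bigr\}.$$

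*If $|S\setminus S'|\le4$, then also $f(S,S')\le V(S)+c(S,S')$.*

*Proof.* Condition on any past in which slot 0 is regular and ends with $S$.

*Negligible events.* The epoch exceeds $\tau^2$ slots with probability $M^{-\omega(1)}$. Call an eviction *early* if it occurs within time $\tau-4\sigma$ of the key's last use. If that use was in slot $j\ge0$, at most $N$ background items are unrequested in $((j-1)\sigma,\,j\sigma+\tau-4\sigma]$. Their number is binomial with mean at least $e^{2\sigma}$, also for $j=0$. By Chernoff's bound, this happens for some $j\le\tau^2$ with probability $M^{-\omega(1)}$. We discard both events.

*Prices.* The *price* of an eviction of $k$ is the minimum of $\mu_{S(t)}(k)$ over the times $t\ge0$ between its last use and the eviction. For fixed $n$ and $a$,

$$\Pr(\text{the epoch has at least $n$ evictions, and the first $n$ have total price}\ge a)\le M^{-a/12+o(1)}.\tag{3}$$

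Indeed, the $i$-th evicted key $k_i$ is cached but not refreshed during a window $W_i$ of whole slots, of length at least $\tau-6\sigma$. Windows of the same key are disjoint. There are $M^{o(1)}$ choices of keys and windows. For a fixed choice, let $Y_t$ count the refreshes of $k_i$ in $W_i$ up to time $t$, summed over $i$, and let $A_t$ be its compensator. Then $\mathbf 1\{Y_t=0\}e^{A_t}$ is a nonnegative supermartingale starting at 1. On the event in question it reaches $e^{a(\tau-6\sigma)/12}$. Markov's inequality and a union bound give (3).

*Lower bound on $f$.* An epoch from $S$ to $S'$ has at least $|S\setminus S'|$ evictions, each of price at least 24. Three evictions have total price at least 72, so assume there are at most two.

Let $x$ be the first inserted grid item outside $S$. Until then the pattern is a subset of $S$, so evicting a key $k$ has price at least $\mu_S(k)$. All neighbours of $x$ in $S$ are evicted before $x$ enters. If there is no further eviction, the total price is at least $c(S,S')$.

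Otherwise $x$ is a private neighbour of a key $k$, so $S$ is not flat, and there is one further eviction, of some $k'$. If its price is at least 26, the total is at least 61 by (1). If not, all neighbours of $k'$ have multiplicity at least 3 at some time in the epoch. With only two evictions, they remain covered and are not inserted afterwards. Maximality gives $k'\in S'$. Thus $S\setminus S'=\{k\}$, and the total price is again at least $c(S,S')$. Now apply (3).

*Upper bound on $f$.* Let $K=S\setminus S'$ and $n=\lceil\sigma\rceil+1$. With probability $M^{-c(S,S')/12-o(1)}$, slots $1,\dots,n$ contain no request that $S$ would route to $K$. These slots are then irregular. Independently, with probability tending to 1, each key of $S\setminus K$ is requested in each of these slots, each background item is requested in one of them, and the background requests exclude early evictions.

On these events no grid item is inserted and $S\setminus K$ survives. All of $K$ is evicted, because a survivor would lie behind $M+|S\setminus K|\ge C$ items. With probability bounded away from zero, the next slot is regular and its first grid requests are for the items of $S'\setminus S$. The epoch then ends with $S'$. ∎

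**Lemma 2.** *If $f(S,S')<f(S',S)$, then $(S,S')$ lies on a directed cycle of transitions $(T,T')$, each satisfying*

$$f(T,T')\le\min\{f(S,S'),\,f(T',T)\}.$$

*Proof.* By (2), the net flow $(J(T,T')-J(T',T))^+$ is a circulation. It is a sum of a bounded number of cycle flows. One of these passes through $(S,S')$ and carries at least a constant fraction of $J(S,S')$. Take a cycle that does so for infinitely many $M$. ∎

### B. Runs and Flat Patterns

Fix a maximal pattern. A *run* is a maximal sequence of present tiles $t(0,0),\dots,t(n-1,0)$ *facing* absent tiles $t(0,-1),\dots,t(n-1,-1)$, in any orientation and either colour.

Unless it is a whole row, a run has two ends. The right end is *closed* if $t(n,-1)$ is present. Otherwise $t(n,0)$ is absent too, the corner $(n,0)$ is private, and the end is *open*. Every private neighbour marks an open end of a run. A *pinch* is a corner of exactly two present tiles that are diagonally opposite. A closed right end is either a pinch or has $t(n,0)$ present.

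We use two consequences of maximality.

**(R1)** *A closed end gives a private neighbour to a key of the other colour.* Indeed, only $(n-1,-1)$ can cover $t(n-1,-1)$.

**(R2)** *If some run has two closed ends, some run has two open ends.* Indeed, $(1,-1)$ is then a key, while $(0,-1)$, $(n,-1)$ and $(0,0),\dots,(n,0)$ are not. The consecutive keys $(1,-1),(2,-1),\dots$ form the required run.

In a flat pattern there is no open end, so by (R2) every run is a whole row or column. Both directions cannot occur, since a present row cannot cross an absent column. A flat pattern is therefore a chessboard or is *striped*: each row of tiles is full or empty, both kinds occur, and the odd keys are the points between two empty rows.

In a flat pattern, non-keys have multiplicity 2 or 4. The two keys covering an item of multiplicity 2 share a side. Their values of $\mu$ are both 30 if their other common corner has multiplicity 4, and both 36 otherwise. Consequently,

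$$\text{a transition from a striped pattern costs 60 or at least 72.}\tag{4}$$

A transition from a chessboard removes at least four keys.

### C. An Energy for the Cheap Transitions

For any pattern, define Rosenthal's potential

$$\Phi(S)=12|S|+12\sum_{x\in\Lambda}\ \sum_{i=1}^{m_S(x)}\frac1i .$$

It satisfies $\mu_S(k)=\Phi(S)-\Phi(S\setminus\{k\})$. The *energy* of a maximal pattern is

$$U(S)=15N-\Phi(S)+7|S|.$$

The last term corrects for two keys that expire together.

Let $n_i$ count the items of multiplicity $i$, and let $\delta=N/2-|S|$. From $\sum_{i\ge1} n_i=N-|S|$ and $\sum_i in_i=4|S|$ we obtain

$$U=8\delta+\tfrac12(5n_1-n_3).\tag{5}$$

At a corner of multiplicity 3, the absent tile can be covered only by its opposite corner. This gives an injection showing $n_3\le n_1$. A non-flat pattern has $n_1\ge2$: take a run with an open end, and use (R1) if its other end is closed. Therefore

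$$U=8\delta\ \text{ for flat patterns},\qquad U\ge8\delta+4\ \text{ for the others}.\tag{6}$$

The *level* of a transition is $U(S)+c(S,S')$, and its *drop* is

$$\rho(S,S')=U(S)+c(S,S')-U(S').$$

A transition that removes a single key $k$ must insert exactly its private neighbours $x_1,\dots,x_j$. We call it a *flip*, and a *hop* if $j=1$. With $R=S\setminus\{k\}$, (1) gives

$$\rho=\sum_{i=1}^j\mu_{R\cup\{x_1,\dots,x_i\}}(x_i)-7(j-1)\ \ge\ 35,\ 56,\ 74,\ 91\quad\text{for } j=1,2,3,4.\tag{7}$$

For $j=2,3,4$, the flip costs at most $48,54,60$, respectively.

A *merge* removes two keys that share a side, have no private neighbours, and have common corners of multiplicities 2 and 4. It inserts the corner of multiplicity 2. Its reverse is a flip.

A transition is *elementary* if it costs at most 60. Every flip is elementary. By Lemma 1, elementary transitions satisfy $f(S,S')=V(S)+c(S,S')$.

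**Lemma 3.** *Let $(S,S')$ be elementary.*

1. *It is a flip or a merge.*
2. *If its reverse is elementary, then $\rho(S,S')=c(S',S)$.*
3. *Otherwise $\rho(S,S')\ge61$. If moreover $S'$ is flat, then $|S'\setminus S|=4$ and $\rho(S,S')\ge91$.*

*Proof.* Removing three keys costs at least 72. Suppose two are removed. Each has a neighbour in $S'$, whose multiplicity in $S$ is at most 2. If one of the keys has a private neighbour, the cost is at least $35+28=63$. Otherwise they have a common corner of multiplicity 2, say $(1,1)$.

- Suppose the keys are $t(0,0)$ and $t(1,1)$. Only $(0,2)$ can cover $t(0,1)$, so $t(-1,1)$ and $t(0,2)$ are absent. Each key has $\mu\ge12+6+6+4+3$, and the cost is at least 62.
- Suppose they are $t(0,0)$ and $t(1,0)$, and let $m$ be the multiplicity of $(1,0)$. If $m=2$, the cost is at least $2(12+6+6+4+4)=64$. If $m=3$, say with $t(0,-1)$ absent, then $(0,-1)$ is a key and $t(-1,-1)$ is absent. The cost is then at least $32+29=61$. If $m=4$, the transition is a merge.

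This proves the first claim.

The identity in the second claim says that a transition and its reverse have the same level. For hops it follows from (7). For a flip with $j=2$, (7) gives

$$\rho=c(S',S)+\gamma-7,\qquad \gamma=\mu_{R\cup\{x_1\}}(x_1)-\mu_{S'}(x_1).$$

Here $\gamma=6$ if $x_1,x_2$ are diagonally opposite, $\gamma\ge7$ if they share a side, and $\gamma=7$ if the reverse is a merge. This proves the second claim. It also gives $\rho\ge61$ when $j=2$ and the reverse is not elementary, since $c(S',S)\ge62$ in the diagonal case. For $j\ge3$, use (7).

Finally, if $S'$ is flat, then $j=m_{S'}(k)\in\{2,4\}$. If $j=2$, the second common corner of $x_1,x_2$ is already covered in $S$, so it has multiplicity 4 in $S'$. The reverse then costs 60 and is elementary. ∎

### D. Algorithm for Eroding a Pattern

**Lemma 4.** *From every maximal pattern $S$, a sequence of flips of level at most $U(S)+60$ leads to a flat pattern.*

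*Proof.* An *$(a,g)$-descent* from $S$ is a sequence of flips of level at most $U(S)+a$ that ends at energy at most $U(S)-g$. A pattern is *lean* if every key has at most one private neighbour. By (7), a pattern that is not lean has a $(60,8)$-descent. It has a $(54,8)$-descent if no key has four private neighbours.

**a) Sweeping a run.** Let $S$ be lean, and take a run $t(0,0),\dots,t(n-1,0)$ with an open left end. A *sweep* flips its tiles from left to right. When it reaches $t(i,0)$, the corner $(i,0)$ is private. We measure levels relative to $U(S)$, and write $e$ for the current energy minus $U(S)$.

No key acquires four private neighbours during a sweep. A surviving tile shares at most two corners with the removed tiles, and a key of the other colour has at most one private neighbour.

Let $b_i\in\{0,1\}$ indicate whether $t(i,1)$ is present. The *type* of step $i$ is the word $b_{i-1}b_i$. At that step, $(i,1)$ is private exactly when the type is $00$. Since $S$ is lean, the first type is not $00$. Also $b_{i-1}b_ib_{i+1}\ne101$, since $t(i,1)$ would otherwise be uncovered.

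Suppose step $i$ is a hop. The neighbours of the new key are $t(i,0)$, $t(i-1,0)$, $t(i,-1)$ and $t(i-1,-1)$. Their multiplicities are at most

$$1,\qquad 3-b_{i-1},\qquad 3,\qquad 4,\tag{8}$$

so $\rho\ge35+2b_{i-1}$. If $t(i+1,-1)$ is present, the third bound becomes 2 and the bound on $\rho$ rises by 2.

A step $i<n-1$ of type other than $00$ is a hop, with the following values.

| $b_{i-1}b_ib_{i+1}$ | 011 | 010 | 111 | 110 | 100 |
|---|---|---|---|---|---|
| cost | 39 | 40 | 37 | 38 | 42 |
| increase of $e$, at most | 4 | 5 | 0 | 1 | 5 |

Thus, up to and including the first step of type $00$, the sweep reaches step $i$ with

$$e\le\varphi(b_{i-1}b_i),\qquad \varphi(01)=0,\quad\varphi(11)=4,\quad\varphi(10)=5,\quad\varphi(00)=10.\tag{9}$$

A hop costs at most 42, so all these hops have level at most 47.

**b) Stopping at type $00$.** Suppose the first step of type $00$ is $i$, and $t(i+1,0)$ is present. Then $t(i,0)$ has exactly two private corners.

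If $t(i+1,1)$ or $t(i+1,-1)$ is present, the flip costs at most 46. List first in (7) the new key on that side. Its term is at least 37, so $\rho\ge58$. The level is at most 56, and afterwards $e\le-2$.

Otherwise the flip costs 48, has level at most 58 and leaves $e\le2$. The next tile now has two or three private corners. Flipping it has level at most 56 and leaves $e\le-6$.

Either way we obtain a $(58,2)$-descent and stop. In the remaining cases we may assume that the sweep does not stop in this way.

**c) Two open ends.** *A lean pattern containing a run with two open ends has a $(59,2)$-descent.*

Here $n\ge2$. Suppose the last step had type $00$. If $b_n=0$, the last tile would have had two private corners in $S$. If $b_n=1$, then $b_{n-3}b_{n-2}b_{n-1}b_n=1001$, and both $t(n-2,1)$ and $t(n-1,1)$ would have been private to $(n-1,2)$. Both contradict leanness.

The sweep therefore reaches the last tile with $e\le5$. That tile has two or three private corners, and flipping it completes the descent.

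**d) Opening a pinch.** Suppose $k=t(0,0)$ hops to $(0,0)$ while $y=(1,0)$ is a pinch between $k$ and $k'=t(1,-1)$. Let $T$ be the resulting pattern and let $z=t(1,0)$. The run of $k'$ facing $z$ now has an open end at $y$. *If its other end is open, and no key of $T$ has four private neighbours, then $T$ has a $(54,7)$-descent.*

This is clear if $T$ is not lean. Otherwise, sweep this run from $y$. Both $z$ and $k$ have multiplicity 1 in $T$. At the first hop, the last two bounds in (8) can therefore be replaced by 2. This raises the bound on $\rho$ by $2+3=5$ and lowers all subsequent bounds in b) and c) by 5.

To check the hypothesis below, note that the far end of a run stays open when tiles of its colour are removed. The facing tiles stay absent, and the run can only stop sooner.

**e) A pinch is present.** *A lean pattern with a pinch has a $(59,2)$-descent.*

By c) and (R2), we may assume that every run with a closed end has its other end open. Choose one tile at the pinch, and sweep the shorter of its two runs ending there. The pinch is then $(n,0)$, with $t(n,-1)$ present.

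Only $(n+1,1)$ can cover $t(n,0)$, so $b_n=0$. If $b_{n-1}=0$, the other run has length 1. Then $n=1$ and the tile has two private corners, which is impossible. Hence $b_{n-1}=1$.

The last step is thus a hop. It starts with $e\le4b_{n-2}$, costs at most $42-2b_{n-2}$ and has $\rho\ge37+2b_{n-2}$. It leaves $e\le5$, and d) completes the descent.

**f) The remaining case.** Let $S$ be lean and not flat, with no pinch and no run with two open ends. By (R1), some *even* run has an open end. Sweep it. At its other end, both $t(n,0)$ and $t(n,-1)$ are present.

The last step is a hop. Compared with the table, it costs 2 less and its bound on $\rho$ is 2 higher. It therefore leaves $e\le\varphi(b_{n-1}b_n)-4$. There are three possibilities.

- If $b_{n-1}b_n=11$, then $e\le0$ and there are fewer even keys.
- If $b_{n-1}b_n=10$, then $e\le1$ and $(n,1)$ is now a pinch. The new pattern has a $(59,2)$-descent, by e) if it is lean and by a single flip otherwise. So $S$ has a $(60,1)$-descent.
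- If $b_{n-1}b_n=00$, then $e\le6$ and $b_{n-2}=1$. The last hop opened the pinch $(n-1,1)$, with $k'=t(n-2,1)$ and $z=t(n-1,1)$. In $S$, the run of $k'$ facing $z$ had a closed end there, so its other end is open by (R2). By d), $S$ has a $(60,1)$-descent.

In every case, flips of level at most $U(S)+60$ decrease the pair ($U$, number of even keys) lexicographically. Iterating, we reach a flat pattern. ∎

### E. Proof of Theorem 1

Let $w$ be the smallest of the following numbers: $V(S)$ for non-flat $S$, $V(S)+12$ for striped $S$, and $V(S)+36$ for chessboards $S$. We show that a chessboard attains $w$. Suppose that none does.

Call a striped pattern *critical* if $V=w-12$. Call a transition *light* if $f\le w+60$. Put $D=V-U$. We need four facts.

**(F1)** *No light transition leaves or enters a chessboard.* Leaving has $f\ge V+96>w+60$. By Lemma 2, a light entering transition would lie on a cycle of light transitions, and one of them would leave.

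**(F2)** *A light transition that is not elementary starts at a critical pattern and has $f=w+60$.* This follows from Lemma 1, (4) and (F1).

**(F3)** *For a light elementary transition, $D(S')-D(S)$ and $f(S',S)-f(S,S')$ have the same sign.* We have

$$D(S')-D(S)=V(S')+\rho(S,S')-f(S,S').$$

If the reverse is elementary, the two quantities are equal by Lemma 3. Otherwise both are positive. For non-flat $S'$, both $V(S')+\rho$ and $f(S',S)$ are at least $w+61$. For striped $S'$, they are at least $w-12+91$ and $w-12+96$, respectively.

**(F4)** *If a light transition has $f(S,S')<f(S',S)$, then $f(S,S')=w+60$, and some critical $Z$ has $D(Z)\ge D(S')$.* Take the cycle given by Lemma 2. By (F3), $D$ does not decrease along its elementary transitions. They cannot all be elementary, since $D$ would then increase strictly along $(S,S')$. Apply (F2) to the first non-elementary transition encountered from $S'$ onwards.

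**a) A critical pattern exists.** Otherwise some non-flat $S$ has $V(S)=w$. Follow the flips of Lemma 4 from $S$ to a flat pattern $Z$. While $D\le D(S)$, the next flip has

$$f\le D(S)+U(S)+60=w+60.$$

By (F3) and (F4), it does not increase $D$. Thus $D(Z)\le D(S)$, and $Z$ is striped by (F1).

Flips never reduce the number of keys. The last flip is not a hop, since a hop leaves a private neighbour. Hence $\delta(Z)\le\delta(S)-1$, and (6) gives $U(Z)\le U(S)-12$. So $V(Z)\le w-12$, and $Z$ is critical after all.

**b) Thinning a stripe.** Choose a critical $Z$ of least energy. Let row 0 be full and row $-1$ empty, and suppose row 1 is full.

Merge $t(0,0)$ and $t(1,0)$ into $(1,0)$. This costs 60 and raises the energy by 16. Then flip the rest of row 0 from left to right. All steps but the last are hops of the form $111$, and the last costs 44. Every level is at most $U(Z)+60$. We arrive at a striped pattern with row 0 empty and the same number of keys, hence the same energy.

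While $D\le D(Z)$, these transitions have $f\le w+48$. By (F3) and (F4), they do not increase $D$. The new pattern is therefore critical too. Repeating this, we may assume that row 0 is full and rows $\pm1$ are empty.

**c) Cutting the stripe.** Replace $t(0,0),t(1,0)$ by $(1,0),(1,1)$, and call the result $Y$. This transition costs 72, so it is light. The pattern $Y$ has the same size as $Z$ and has $n_1=n_3=4$. By (5), $U(Y)=U(Z)+8$.

The reverse transition is neither a flip nor a merge, so $f(Y,Z)\ge w+61$. By (F4), some critical $Z'$ satisfies

$$w-12-U(Z')=D(Z')\ge D(Y)\ge w-U(Z)-8.$$

Then $U(Z')\le U(Z)-4$, contrary to the choice of $Z$.

**d) Stationary probabilities.** A chessboard therefore attains $w$, so $w\ge36$. Every maximal pattern other than a chessboard then has $V\ge24$. Since the subsequence was arbitrary, these patterns have total $\pi$-mass at most $M^{-2+o(1)}$.

If the pattern at time 0 is not a chessboard, then either the current epoch did not start with a chessboard, or it contains an eviction. Up to a negligible event, there are $M^{o(1)}$ possible starting slots. For each of them, both alternatives have probability at most $M^{-2+o(1)}$, the second by (3). This gives the upper bound.

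For the lower bound, start from a chessboard and apply the eviction construction in Lemma 1 with $K$ a single key. With probability at least $M^{-2-o(1)}$, exactly that key is missing at time $n\sigma$. Stationarity completes the proof. ∎

## IV. Benchmarks and Alternative Settings

Let $H$ be the fraction of requests that hit. In our regime $H\to1$, so we compare *miss rates* $(M+N)(1-H)$. The miss rate equals the mean number of uncovered items.

**Optimal static allocation.**

**Corollary 1.** *Under the assumptions of Sec. II-B, the stationary miss rate of SIM-LRU tends to $N/2-s$. If 5 divides $L$, the best static allocation has miss rate $N/5-s$.*

*Proof.* A full cache with a maximal pattern $S$ leaves $|S|-s$ items uncovered, and any full cache leaves at most $2N$. Theorem 1 gives the first claim. An allocation with $j$ grid items leaves at least $(N-5j)^++j-s\ge N/5-s$ items uncovered. The perfect code $\{(x,y):x+2y\equiv0\bmod5\}$ of [14] attains this bound. ∎

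The limiting ratio is $5/2$ for $s=0$. For $s=N/5-4$ it is $1+3N/40$, which is unbounded in $L$.

**Periodic flushing.** Scan the grid in uniformly random order, keeping each item that has no kept neighbour. Let $r_L$ be the expected number of kept items. Then $r_L<N/2$, since both colours appear with positive probability. This procedure is random sequential adsorption. Published numerical estimates give $r_L\approx0.364N$ for large $L$ [15]; we do not use this value.

**Corollary 2.** *Under the same assumptions, if the cache is emptied every $M^{3/2}$ time units, its long-run miss rate tends to $r_L-s$. For large $M$, flushing therefore strictly improves on stationary SIM-LRU.*

*Proof.* Consider one period. An eviction is either early or follows a window of length at least $\tau-6\sigma$ without a refresh, at a refresh rate of at least 2. By the estimates in Lemma 1 and a union bound over slots, some key is evicted with probability at most $M^{3/2-2+o(1)}\to0$.

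Without evictions, the pattern is built by the scan above, in order of first requests. With probability tending to 1, every item is requested by time $2\tau$. After that the pattern is maximal and the cache is full. Filling the cache takes $C=o(M^{3/2})$ misses, and a full cache misses at rate at most $2N$. The expected number of misses per period is thus $M^{3/2}(r_L-s+o(1))$. ∎

**Perturbed grids.** Exact symmetry is not needed.

**Corollary 3.** *For $L$ and $s$ as in Sec. II-B, there is $\varepsilon>0$ with the following property. If each grid item has request rate within $\varepsilon$ of 1, and uses each tie-breaking order with probability within $\varepsilon$ of $1/24$, then the stationary probability of the chessboards tends to 1 as $M\to\infty$.*

*Proof.* Otherwise there are instances with $\varepsilon\to0$ and $M\to\infty$ in which the other patterns have probability above $1/M$. Along this sequence every refresh rate is $(1+o(1))\mu_S(k)/12$. Lemma 1, and hence the proof of Theorem 1, applies unchanged and gives a contradiction. ∎

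**Rings.** In one dimension the same selection occurs for every threshold.

**Proposition 1.** *In Sec. II-B, replace the grid by the ring $\mathbb Z/L\mathbb Z$, with an integer threshold $d\ge1$, $L\ge4d+3$ and $s=0$. As $M\to\infty$, with stationary probability tending to 1 the pattern has the largest possible size $\lfloor L/(d+1)\rfloor$.*

By comparison, $\lceil L/(2d+1)\rceil$ items suffice to cover the ring.

*Proof.* In a maximal pattern, the gaps between consecutive keys lie in $[d+1,2d+1]$. A key between gaps $g,g'$ is refreshed at rate $(g+g')/2\le2d+1$. In any pattern, every key is refreshed at rate at least $d+1$.

Define $V$ and $f$ without the factor 12. The bound (3) and the construction in Lemma 1 do not use the geometry of the grid. They give $f=V+(g+g')/2$ for a transition removing one key, and $f\ge V+2d+2$ for every other transition.

A transition removing one key never reduces the size. If it preserves the size, it moves one key and preserves $g+g'$, so $f(S',S)-f(S,S')=V(S')-V(S)$. These differences sum to zero around a cycle. By Lemma 2, no transition has both $f(S,S')\le2d+1$ and $f(S,S')<f(S',S)$. Hence, from a pattern with $V=0$, moving one key preserves $V=0$, and no key can be replaced by two.

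Suppose such a pattern has fewer than $\lfloor L/(d+1)\rfloor$ keys. The excesses $g-d-1\in[0,d]$ of its gaps sum to at least $d+1$. Move keys in turn, transferring the excess of each gap to the next, until two adjacent gaps have total excess at least $d+1$. The key between them can then be replaced by two, a contradiction. We pass from $\pi$ to the stationary law as in Theorem 1. ∎

## V. Conclusion

On a fixed toric grid with uniform popularity and random tie-breaking, SIM-LRU concentrates on the chessboards as its characteristic time grows in the regime of Sec. II-B. Its steady state is then more wasteful than the pattern built by a cold start, so a short simulation from an empty cache overstates its long-run performance.

Our estimates are not uniform in $L$. They do not settle whether chessboard order appears on arbitrarily large grids at a fixed characteristic time. The counterclockwise tie-breaking rule of [4] and higher dimensions also remain open.
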